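# How Many Random Traffic Matrices Can Share One Optimal Routing on a Mesh?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Averaged optimal routing chooses one set of splittable routes for a whole uncertainty set of traffic matrices. We ask how large a random uncertainty set can be before this choice costs anything in maximum channel load. We consider large meshes with N nodes and independent matrices, in which each flow is present at unit rate, independently and with a fixed probability. On a square mesh we determine the answer up to logarithmic factors, and it depends on parity. One routing can be exactly optimal for about N² matrices when the side is even, but only for about N^{3/2} when it is odd. On rectangular meshes the number passes from O(N²) to exp(Ω(√N)) at a critical aspect ratio, which is 3/2 when the long side is even and 2 when it is odd.**

## I. Introduction

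Routes in an on-chip network are often configured once and then used for many traffic patterns. Averaged optimal routing chooses them to minimize the expected maximum channel load over a given uncertainty set. Michael, Tang and Suh [11] bounded the resulting loss in terms of the flows that the matrices share. They also tested pairs of matrices drawn from random graphs on a mesh, and often observed no loss at all.

Their bounds do not explain this observation. Two dense random matrices share Θ(N²) flows, while the optimal load is only Θ(N^{3/2}). Concentration does not explain it either, since it gives only approximate optimality. Exact optimality can require every link of a bisection to carry precisely the same load.

The observation suggests that a network has a capacity for storing optimal solutions: *how many independent random traffic matrices can one routing serve optimally?* Our main contribution is to answer this question on large square meshes, for any fixed traffic density. With high probability, the following holds for M matrices.

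| Side of the mesh | A common optimal routing exists if | None exists if |
|---|---|---|
| even | $M\le N^2/\log^{27}N$ | $M\ge CN^2$ |
| odd | $M\le N^{3/2}/\log^{27}N$ | $M\ge CN^{3/2}\log N$ |

On an even mesh the capacity is thus nearly the dimension of the space of all traffic matrices. Adding one row and one column reduces it by a factor of about $\sqrt N$. We also locate the aspect ratio beyond which the capacity is no longer polynomial.

## II. Related Work

Minimizing an expected cost over several traffic matrices was studied for Internet routing in [16] and for on-chip networks in [10], [11]. The last two papers are closest to ours. They discuss when combined routes match specialized ones, through small examples and experiments. Average-case routing design was cast as a linear program in [14], and the distribution of link loads under a fixed routing was studied in [3]. Aldous [1] analyzed all-pairs flow on a lattice with random costs.

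The known general guarantees are approximate. Oblivious routing is $O(\log N)$-competitive in undirected networks [12], which is best possible on meshes [9]. For independent random demands, there is an $O(\log^2N)$ upper bound in directed networks [6] and an $\Omega(\log N/\log\log N)$ lower bound in some undirected ones [7]. Parity affects the worst-case throughput guarantee of O1TURN [13], but only in a lower-order term. We know of no earlier threshold for exact simultaneous optimality.

Our question is analogous to Cover's question about the capacity of a linear classifier [5]. The proofs borrow random intermediate destinations [15], waypoints at geometric scales [2], [9], the blending formula of Coons [4], and a standard random matrix estimate in the spirit of Kashin [8].

## III. Problem Formulation

### A. Specialized and Combined Routes

Each edge of the mesh consists of two opposite links, and all links have the same capacity.

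**Routing ($f$) –** A routing assigns to each flow $c=\langle s,d\rangle$, $s\ne d$, a nonnegative unit flow $f_c$ from $s$ to $d$. For a link $a$, write $f(a)=(f_c(a))_c$. Its load under a traffic matrix $D$ is $\gamma_a(D)=\langle f(a),D\rangle$. We identify linear forms in $D$ with their coefficient vectors.

**Maximum Channel Load ($W$) –** Put $W(D,f)=\max_a\gamma_a(D)$. The specialized optimum is $W^*(D)=\min_fW(D,f)$. The combined problem of [11] minimizes $\sum_{i=1}^Mp_iW(D_i,f)$, where all $p_i>0$.

**Lossless Set –** The set $\{D_1,\dots,D_M\}$ is *lossless* if some $f$ has $W(D_i,f)=W^*(D_i)$ for all $i$. Every combined optimal routing then has this property, whatever the $p_i$. Subsets of lossless sets are lossless.

**Random Set –** All entries $D_i(c)$ are independent Bernoulli variables with a fixed mean $q\in(0,1)$. Constants may depend on $q$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

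### B. Geometry of the Mesh

Until Section V the mesh is $k\times k$, with $k$ large and coordinates in $I=\{-\frac{k-1}2,\dots,\frac{k-1}2\}$.

**Links –** A link has a *direction* $o\in\{\to,\leftarrow,\uparrow,\downarrow\}$. Its *position* $u\in\{-\frac k2+1,\dots,\frac k2-1\}$ is the coordinate of its midpoint along its own axis. Its *lane* $z\in I$ is the row or column containing it. We write it as $(o,u,z)$, or as $(u,z)$ when the direction is fixed. Links in lane $0$ are *axial*. They exist only for odd $k$.

**Cuts –** The $k$ links with a given direction and position form a *cut* $K$. Let $X_K(D)$ be the demand that must cross $K$, so that $W^*\ge X_K/k$. The edges underlying two opposite cuts $L^+,L^-$ form a *line* $L$.

**Central Positions –** Put $u_0=0$ for even $k$ and $u_0=\frac12$ for odd $k$. A position is *central* if $|u|=u_0$, *inner* if $|u|\le k/4$, and *outer* otherwise. The central position nearest to $u$ is $u^*$.

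**Blocks –** Deleting the central edges leaves four quadrants. For odd $k$ it also leaves four *arms* and the center node. These components are the *blocks*. The *supply* of a block is its outgoing demand minus its incoming demand.

Throughout, we put
$$\ell=\log^3k,\qquad w=qk\Big(\frac{k^2}4-u_0^2\Big),\qquad S=\begin{cases}k,&k\text{ even},\\k^{3/2},&k\text{ odd}.\end{cases}$$

## IV. Performance Evaluation of Combined Optimal Routes

We first construct a reference routing whose loads fluctuate very little. We then show that for each matrix a small correction makes these loads optimal, and that one routing can realize many corrections at once. Finally we prove the converse bounds.

### A. A Reference Routing

**Lemma 1.** *There are a routing $f^0$ and a constant $\delta>0$ with the following properties.*

*(a) A flow puts a total of $1$ on an inner cut that it must cross, and $0$ on any other inner cut. Moreover, $\|f^0(a)\|_1=k(k^2/4-u^2)$ for an inner link at position $u$, and $\|f^0(a)\|_1\le k^3/5$ for an outer link. All entries are $O(1)$.*

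*(b) For central links, $\|f^0(a)\|_2=O(k\log^{3/2}k)$.*

*(c) For a fixed direction, inner positions $u,u'$ and a set $Z$ of lanes,*
$$\Big\|\sum_{z\in Z}\big(f^0(u,z)-f^0(u',z)\big)\Big\|_2=O\big(k\log k\,\sqrt{|u-u'||Z|}\big).$$

*(d) Fix a box $Q$ of side at most $\delta k$, one horizontal direction and one vertical direction. There are $\Omega(k^4)$ flows that each put $\Omega(1/k)$ on every link of $Q$ in these two directions.*

*Proof:* We begin in one dimension. Divide $[-1,1]$ into $k$ equal cells, identified in order with $I$. Fix a cell boundary $\rho\in[0.9,0.91]$, and call $\pm[\rho,1]$ the *end zones*.

Given $(x,x')\in I^2$, independently choose uniform points $\xi,\eta$ in these two cells, a uniform $\alpha\in[\frac1{200},\frac1{100}]$, and one uniform cell in each end zone. Let $R$ send a point of $(-\rho,\rho)$ to its own cell, and a point of an end zone to the cell chosen there. For $0<\theta\le\frac1{100}$ define
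$$F_\theta(\xi,\eta)=\begin{cases}\eta,&\text{if }|\eta|>\max(1-\theta,|\xi|)\quad\text{(a jump)},\\ \xi+\theta(\eta-\xi),&\text{otherwise.}\end{cases}$$
Put $m=\lceil\log_2k\rceil$ and $\theta_j=\alpha2^{j-m}$. The waypoints are $x_0=x$, $x_{2m+1}=x'$, and
$$x_j=R(F_{\theta_j}(\xi,\eta)),\qquad x_{2m+1-j}=R(F_{\theta_j}(\eta,\xi))\qquad(1\le j\le m).$$
Let $A_j^u(x,x')$ be the probability that the step from $x_j$ to $x_{j+1}$ crosses $u$ in a specified direction. Let $B_j^z(x,x')$ be the probability that $x_j=z$. We make three observations.

First, the sequence is monotone once each end zone is collapsed to a point. Indeed, at most one half of it jumps, and the other half then lies in the end zone to which the jump leads. Hence positions not interior to an end zone are crossed only as necessary. A position inside an end zone is crossed at most once in each direction, and only when $x$ or $x'$ lies in that zone. At most $k^2/10$ pairs have this property.

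Second, if $(x,x')$ is uniform, then every $x_j$ is uniform. If $|\eta|>1-\theta$, then $F_\theta(\xi,\eta)$ lies in an end zone. For any other fixed $\eta$, it is uniform on an interval of length $2(1-\theta)$ containing $(-\rho,\rho)$. Its density on $(-\rho,\rho)$ is therefore $(1-\theta)/(2(1-\theta))=1/2$. Symmetry and the definition of $R$ handle the end zones. Thus $\|B_j^z\|_1=k$.

Third, with $t_j=2^{\min(j,2m+1-j)-m}$ and $u$ central,
$$\|A_j^u\|_2^2=O(k^2t_j),\qquad \|B_j^z\|_2^2=O(t_j^{-1}\log k).\tag{1}$$
By symmetry it suffices to treat $j\le m$. The first bound is trivial for $j=m$. For $j<m$, a crossing requires that $|\eta|>1-\theta_{j+1}$ or that $\xi$ lie within $2\theta_{j+1}$ of the cut. For a uniform pair this has probability $O(t_j)$.

The second bound is immediate if $j=0$ or if $z$ is in an end zone. Otherwise consider the pairs with $|x-x'|=h$. Only $O(1+t_jh)$ of them can have $x_j=z$. Each does so with probability $O(1/(1+t_jh))$, by the randomness of $\alpha$. Summing the squares over $0\le h<k$ proves (1).

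Now generate independent sequences $(x_j)$ and $(y_j)$ for the two coordinates of a flow. Follow straight segments through $(x_0,y_0),(x_1,y_0),(x_1,y_1),(x_2,y_1),\dots$, and take expected link usage. The vector of a horizontal link is then
$$\sum_{j=0}^{2m}A_j^u\otimes B_j^z.$$
For a vertical link, $B_{j+1}^z$ replaces $B_j^z$. Pairs with $s=d$ use no inner link and are discarded. Finally, add $1/(100k)$ to every flow on every outer link. This adds only cycles of length two, and it completes the definition of $f^0$.

Part (a) follows from the first two observations and $\frac3{16}+\frac1{100}<\frac15$. Part (b) follows from (1). For (c), a step crosses exactly one of $u,u'$ only if one of its ends lies between them. Hence $\|A_j^u-A_j^{u'}\|_2^2\le2|u-u'|k$, while $\|\sum_{z\in Z}B_j^z\|_2^2\le|Z|k$.

For (d), take $\delta=10^{-5}$. By reflection we may assume the directions are $\to,\uparrow$. Scale the center of $Q$ to $[-1,1]^2$ and clamp its coordinates to $[-\rho,\rho]$, obtaining $\zeta$. Use the flows whose source and destination cells lie, in each coordinate, within $\delta$ of
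$$\zeta-\tfrac1{8000}(397,3)\qquad\text{and}\qquad\zeta+\tfrac1{8000}(3,397).$$
There are no jumps. Given the points $\xi,\eta$ of both sequences, the points defining $x_{m+1}$ and $y_m$ are uniform on intervals containing $\zeta_1\pm10^{-4}$ and $\zeta_2\pm10^{-4}$. So $x_{m+1}$ equals any given column of $Q$, and $y_m$ any given row, with probability $\Omega(1/k)$. This includes those in an end zone, since the interval then overlaps that zone in a constant length.

With probability $\Omega(1)$, step $m$ of either sequence crosses all inner positions of $Q$ in the positive direction. These two steps are taken in row $y_m$ and column $x_{m+1}$. Independence gives (d) for inner links, and the added cycles give it for outer links. ∎

Call $D$ *typical* if each of the following forms $\varphi$ is within $\|\varphi\|_2\log k$ of its mean: the loads $\gamma^0_a$ of $f^0$, the forms in (c) with $Z$ an interval, and the total demand from one block to another. By Hoeffding's inequality, $D$ is typical with probability $1-k^{-\omega(1)}$.

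For typical $D$, quadrants have supply $O(k^2\ell)$ and the other blocks have supply $O(S\ell)$. Central links have load $w+O(k\ell)$, and outer links have load at most $qk^3/5+o(k^3)$. On inner links,
$$\gamma^0(u,z)=\gamma^0(u^*,z)-qk(u^2-u_0^2)+\nu(u,z),\qquad\Big|\sum_{z\in Z}\nu(u,z)\Big|\le k\ell\sqrt{|u||Z|}\tag{2}$$
for every interval $Z$. Also,
$$\sum_{z\in Z}\big(\gamma^0(u_0,z)-\gamma^0(-u_0,z)\big)=O(S\ell).\tag{3}$$

### B. Correcting the Loads of One Matrix

Let $g$ range over signed flows on the central edges whose net outflow from each block equals its supply. Define
$$\widehat W(D)=\min_g\max_{L\text{ central}}w_L(g),\qquad w_L(g)=\frac1{2k}\Big(X_{L^+}+X_{L^-}+\sum_{e\in L}|g_e|\Big).$$
Any routing gives such a $g$, namely the difference of the two loads on each edge. The larger load is half of their sum plus $|g_e|/2$. Averaging over $L$ shows that $\widehat W\le W^*$.

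A *stream function* is a real function on $\{-\frac k2,\dots,\frac k2\}^2$ that vanishes on the boundary. The interior points of this grid are the centers of the faces of the mesh. For a horizontal link $a$, let $\partial P(a)$ be the value of $P$ just above $a$ minus the value just below. For a vertical link, take right minus left.

A *correction* consists of four stream functions with
$$P_\to+P_\uparrow=P_\leftarrow+P_\downarrow.\tag{4}$$
It adds $\partial P_o(a)$ to the load of each link $a$ of direction $o$. Its *size* is the largest change of any $P_o$ between adjacent grid points.

**Lemma 2.** *For typical $D$, some correction of size $O(S\ell^4)$ brings all the loads $\gamma_a^0(D)$ to at most $\widehat W(D)$.*

*Proof:* We choose target loads on the central links and then add three corrections.

*Targets.* Decompose a minimizing $g$ into paths from blocks of positive supply to blocks of negative supply, dropping cycles. Reroute each path between two quadrants so that it avoids the center node and crosses only the lines separating its ends, once each. Spread the flow between adjacent blocks evenly over their connecting edges. None of this increases any $w_L(g)$. Afterwards $g_e=O(k\ell)$ on nonaxial edges and $g_e=O(S\ell)$ on axial ones. In particular, $\widehat W=w+O(k\ell)$.

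For the two links $e^\pm$ of an edge $e\in L$, set
$$\tau(e^\pm)=w_L(g)-\tfrac12(|g_e|\mp g_e)\le\widehat W.$$
These targets differ by $g_e$ and sum to $X_{L^\pm}$ over $L^\pm$. So $\Delta=\tau-\gamma^0$ sums to zero on every central cut and has no net outflow from any block. It is $O(k\ell)$ on nonaxial links and $O(S\ell)$ on axial ones.

Estimate (3) also holds for $\Delta$. This needs proof only for odd $k$. Conservation at an arm shows that, in a nonaxial lane, the values of $g$ at positions $\pm\frac12$ differ by $O(S\ell/k)$. Together with (3), this shows that the two values of $w_L(g)$ differ by $O(S\ell/k)$. The targets at $\pm\frac12$ therefore differ by $O(S\ell/k)$ in nonaxial lanes and by $O(S\ell)$ in the axial lane, as required.

*Step 1: central links.* Put $Q_o(u,v)=\sum_{z<v}\Delta(o,u^*,z)$ for horizontal $o$, and $Q_o(u,v)=\sum_{z<u}\Delta(o,v^*,z)$ for vertical $o$. These functions are $O(k^2\ell)$ and change by $O(S\ell)$ between adjacent points.

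Let $G_1=Q_\to-Q_\leftarrow$ and $G_2=Q_\downarrow-Q_\uparrow$. They agree at $(u^*,v^*)$, because their difference is the net outflow of $\Delta$ from the blocks to the southwest of that point. Call the common value $G_0(u,v)$. Let $\chi$ equal $1$ on $[-k/4,k/4]$ and decrease linearly to $0$ at $\pm k/2$. Define
$$G=\chi(u)G_1+\chi(v)G_2-\chi(u)\chi(v)G_0,$$
$$P_\to=\chi(u)Q_\to,\quad P_\leftarrow=P_\to-G,\quad P_\uparrow=\chi(v)Q_\uparrow,\quad P_\downarrow=P_\uparrow+G.$$
This is a correction of size $O(S\ell)$.

For inner $u$ we have $P_\to=Q_\to$ and $P_\leftarrow=Q_\leftarrow-\chi(v)(G_2-G_0)$. The difference $G_2-G_0$ is $O(|u|k\ell)$, vanishes for central $u$, and depends on $v$ only through $v^*$. The vertical directions behave in the same way. Thus every central link now has load $\tau$. Every other nonaxial inner link has load
$$\tau(u^*,z)-qk(u^2-u_0^2)+\nu(u,z)+O(|u|\ell).\tag{5}$$
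On noncentral axial inner links there is a further error $O(S\ell)$.

*Step 2: smoothing.* For noncentral $u$ we have $u^2-u_0^2\ge\frac89u^2$. If $|u|>\ell$, then (2) gives $|\nu|\le ku^2/\sqrt\ell$, which is negligible in (5).

To treat smaller $|u|$, partition the positive lanes, and separately the negative lanes, into intervals of length between $\ell^3$ and $3\ell^3$. An axial lane forms an interval by itself. Let $\bar\nu$ be the average of $\nu$ over each interval. By (2), $|\bar\nu|\le ku^2/\sqrt\ell$ in nonaxial lanes. For horizontal $o$ and noncentral $|u|\le\ell$, put
$$P_o(u,v)=\sum_{z<v}(\bar\nu-\nu)(o,u,z).$$
Set $P_o=0$ for other $u$, and take $P_\uparrow=0$ and $P_\downarrow=P_\to-P_\leftarrow$.

These functions are $O(k\ell^3)$ and vanish whenever $u$ or $v$ is central. The correction replaces $\nu$ by $\bar\nu$ on the horizontal links concerned. Its only other effect is a change of $O(k\ell^3)$ on noncentral vertical links in lanes $|z|\le\ell+1$.

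Apply the transposed construction as well. A noncentral inner link now has load at most $\widehat W-qk/2$ if $|z|>\ell+1$. In the other lanes its load is at most $\widehat W+H$, where $H=O(S\ell^3)$.

*Step 3: the remaining lanes.* In every noncentral inner cut, lower the loads in lanes $|z|\le\ell+1$ by $H$. Raise the other loads equally so as to preserve the sum. Each increase is $O(H\ell/k)=o(k)$. Opposite cuts are treated identically, so partial sums give a correction with $P_\to=P_\leftarrow$ and $P_\uparrow=P_\downarrow$. Its size is $O(H\ell)$.

All inner loads are now at most $\widehat W$. Outer loads have changed by $O(S\ell^4)$, so they remain below $\widehat W=(q/4+o(1))k^3$. ∎

### C. Realizing Many Corrections at Once

**Lemma 3.** *Suppose that $M\log k=o(k^4)$ and $\Lambda\sqrt M\log k=o(k^3)$. With probability $1-e^{-\Omega(k^4)}$, the following holds. For any $M$ corrections of size at most $\Lambda$, there is one routing whose loads under each $D_i$ equal $\gamma^0(D_i)$ modified by the $i$th correction.*

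*Proof:* Fix a set $\Phi$ of $\Omega(k^4)$ flows. For a unit vector $\lambda\in\mathbb R^M$, put $Y_c=\sum_i\lambda_iD_i(c)$. Then $\mathbb EY_c^2\ge q(1-q)$ and $\mathbb EY_c^4=O((\mathbb EY_c^2)^2)$. The Paley–Zygmund and Chernoff inequalities give $\sum_{c\in\Phi}|Y_c|=\Omega(k^4)$ with probability $1-e^{-\Omega(k^4)}$.

This sum is $k^4\sqrt M$-Lipschitz in $\lambda$. A net with $e^{O(M\log k)}$ points therefore extends the bound to all unit vectors. By duality, for every $\beta\in\mathbb R^M$ there is an $x\in\mathbb R^\Phi$ with
$$\sum_{c\in\Phi}x_cD_i(c)=\beta_i\ \text{ for all }i,\qquad\|x\|_\infty=O(\|\beta\|_2/k^4).\tag{6}$$
Choose a constant number of boxes of side $\delta k$ so that every box of side $\delta k/2$ lies in one of them. We may assume (6) for all the sets $\Phi$ that Lemma 1(d) associates with these boxes.

For signs $\sigma=(\sigma_1,\sigma_2)$ and a stream function $\psi$, define a link vector $C^\sigma\psi$. It equals $\sigma_1\partial\psi$ on horizontal links of sign $\sigma_1$, equals $-\sigma_2\partial\psi$ on vertical links of sign $\sigma_2$, and vanishes elsewhere. It has zero divergence. By (4), the load change of a correction is
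$$C^{+-}P_\to-C^{-+}P_\uparrow+C^{--}(P_\downarrow-P_\to).$$
It therefore suffices to realize changes $C^\sigma\psi_i$, $1\le i\le M$, for three values of $\sigma$, where each $\psi_i$ is $O(\Lambda)$-Lipschitz.

Bisect $[-k/2,k/2]$ repeatedly at grid points, as evenly as possible, until all intervals have length one. Let $\Pi_j$ be piecewise bilinear interpolation on the product grid of level $j$. For a large constant $j_0$, write
$$\psi_i=\Pi_{j_0}\psi_i+\sum_{j_0<j\le\lceil\log_2k\rceil}(\Pi_j-\Pi_{j-1})\psi_i.$$
The term of level $j$ is a combination of interior bilinear hat functions $h$, with coefficients $\beta_i(h)=O(\Lambda k2^{-j})$. Each hat satisfies $|\partial h|=O(2^j/k)$ and affects only links within one of our boxes. Each link is affected by $O(1)$ hats per level.

For each hat, apply (6) to $\beta(h)$, using the set $\Phi$ for its box and the directions $\sigma$. Add $x_cC^\sigma h$ to $f_c^0$ for each $c\in\Phi$. This preserves flow conservation and produces exactly the required loads. An entry $f_c^0(a)$ is changed only if it is $\Omega(1/k)$. Its total change is $O(\Lambda\sqrt M\log k/k^4)=o(1/k)$, so it stays nonnegative. ∎

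**Theorem 1.** *On the $k\times k$ mesh, a random set of $M$ matrices is lossless w.h.p. if $k$ is even and $M\le N^2/\log^{27}N$, or if $k$ is odd and $M\le N^{3/2}/\log^{27}N$.*

*Proof:* In both cases $M\le k^6/(S^2\log^{27}k)$, and all the matrices are typical w.h.p. Lemma 2 supplies corrections of size $\Lambda=O(S\log^{12}k)$, so Lemma 3 applies. The resulting routing satisfies $W(D_i,f)\le\widehat W(D_i)\le W^*(D_i)$ for all $i$. ∎

Call $D$ *good* if it is typical and $W^*(D)=\widehat W(D)$. The case $M=1$ of this proof shows that a random matrix is good with probability $1-k^{-\omega(1)}$.

### D. When a Loss Is Unavoidable

A cut $K$ is *tight* for $D$ if $W^*(D)=X_K(D)/k$. Every optimal routing then loads each link of $K$ with exactly $X_K/k$. Moreover, each flow present in $D$ crosses $K$ *minimally*: it puts a total of $1$ on $K$ if it must cross, and $0$ otherwise.

**Lemma 4.** *For each direction $o$ there is an event $E_o$ of probability $\Omega(1)$, defined by bounds on the twelve total demands between distinct quadrants, with the following property. For good $D\in E_o$, a central cut of direction $o$ with the largest demand is tight.*

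*Proof:* Take $o={\to}$. After centering and division by $k^2$, the twelve demands converge to independent nondegenerate Gaussians. Let $A$ be a large constant. Require the two demands going due east to lie in $[A+10,A+11]$, the two going due west in $[A,A+1]$, and the others in $[0,1]$.

For typical $D$ in this event, all supplies are $O(k^2)$, with a constant independent of $A$. On each central line of horizontal edges, let $g$ take the positive constant value $(X_{L^+}-X_{L^-})/k$. Then $w_L(g)=X_{L^+}/k\ge w+2Ak$.

Each column of blocks is now balanced, so $g$ can be completed on the vertical edges with total magnitude $O(k^2)$. On their lines $w_L(g)=w+O(k)$, again uniformly in $A$. For large $A$, it follows that $k\widehat W$ is at most the largest eastward central demand. ∎

For a central cut $K$ of direction $o$, let $T_K$ be the event that $E_o$ holds and $K$ has the largest demand among the central cuts of that direction. For odd $k$, the second condition compares two independent, identically distributed sums. They involve only flows with an end in the middle column if $o$ is horizontal, or in the middle row if $o$ is vertical. Thus $\Pr(T_K)\ge\Pr(E_o)/2$.

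Uniformly over proper subspaces $V$ of the space of traffic matrices,
$$\Pr(D\in T_K\setminus V)=\Omega(1).\tag{7}$$
To see this, choose a flow $c$ whose coordinate vector is not in $V$. The event $T_K$ is defined by boundedly many inequalities on signed sums of $\Omega(k^3)$ entries. Each sum lies within $1$ of its threshold with probability $o(1)$. So with probability $\Pr(T_K)-o(1)$, the other entries place $D$ in $T_K$ for both values of $D(c)$. At least one of these values places $D$ outside $V$, which proves (7).

**Theorem 2.** *There is a constant $C=C(q)$ such that, on the $k\times k$ mesh, a random set of $M$ matrices is w.h.p. not lossless if (a) $M\ge CN^2$, or if (b) $k$ is odd and $M\ge CN^{3/2}\log N$.*

*Proof:* We may take $M$ to be the stated bound, rounded up. All the matrices are then good w.h.p. Suppose that $f$ is optimal for all of them. None of the high probability events used below depends on $f$.

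(a) Fix a central cut $K$. By (7), each new matrix enlarges the span of those lying in $T_K$ with probability $\Omega(1)$, until that span is the whole space. For large $C$ this happens w.h.p. The identities $\gamma_a(D_i)=X_K(D_i)/k$ then imply
$$f(a)=X_K/k\qquad\text{for all }a\in K.\tag{8}$$
Consider a flow from the northwest quadrant to the northeast quadrant. By (8), it sends $1/k$ out of the southwest quadrant on every eastward link leaving that quadrant. Also by (8), it uses no link entering that quadrant. This contradicts conservation.

(b) By (7), w.h.p. for every flow $c$ and central cut $K$, some $D_i\in T_K$ has $D_i(c)=1$. Hence all flows cross all central cuts minimally. Also, w.h.p. every entry of the average of the $D_i$ is at least $q/2$. Since $W^*(D_i)=O(k^3)$, it follows that $\|f(a)\|_1=O(k^3)$ for every link.

We derive three constraints on $f$. Let $a_\uparrow,a_\downarrow$ be the links between the center and the north arm, and let $K_\uparrow,K_\downarrow$ be their cuts. For $o\in\{\uparrow,\downarrow\}$, the form
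$$\varphi^o=f(a_o)-X_{K_o}/k$$
vanishes at every $D_i\in T_{K_o}$. For the third constraint, put
$$\varphi=\sum_{z>0}\big(f(\to,\tfrac12,z)-f(\to,-\tfrac12,z)\big).$$
Let $\beta$ be the same sum over all lanes. By minimality, $\beta$ is the difference between the demands of the two eastward central cuts, so it does not depend on $f$. If $D_i\in E_\to$, one of these cuts has all its loads equal to $W^*(D_i)$. All $k$ load differences then have the same sign, and
$$|\varphi(D_i)|\le|\beta(D_i)|.\tag{9}$$

A flow $c=\langle s,d\rangle$ with $d$ strictly east of $s$ uses no westward central link. Conservation on the north arm gives
$$\varphi_c=\mathbf 1[s\in\text{north arm}]-\mathbf 1[d\in\text{north arm}]+f_c(a_\uparrow)-f_c(a_\downarrow).$$
For other flows $\varphi_c=0$. Hence $\varphi,\varphi^\uparrow,\varphi^\downarrow$ all have $1$-norm $O(k^3)$.

Define a signed matrix $J$. It is $+1$ on flows from the north arm to the two eastern quadrants, $-1$ on flows from the south arm to those quadrants, and $0$ elsewhere. Each sign occurs $\mu=(k-1)^3/4$ times. The formula for $\varphi_c$ yields
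$$\varphi(J)-\varphi^\uparrow(J)+\varphi^\downarrow(J)=\mu+O(k^2).\tag{10}$$
We show that the three constraints force every term on the left to be small.

Fix a small $\varepsilon>0$ and put $T_0=E_\to\cap\{|\beta(D)|\le\varepsilon k^{3/2}\}$. Let $T$ be any of $T_0,T_{K_\uparrow},T_{K_\downarrow}$. Its probability is bounded below by a constant depending on $\varepsilon$. For $T_0$ this follows from independence and the central limit theorem. Each $T$ is invariant under permutations of the entries on the support of $J$.

Put $\xi(D)=\langle J,D\rangle$. Condition on the entries off this support and on the sum $n$ of those on it. Then $\xi$ has mean zero and variance $n(2\mu-n)/(2\mu-1)$. This variance is always at most $\mu$, and is $\Omega(\mu)$ except with exponentially small probability. By symmetry,
$$\mathbb E[\mathbf 1_T\,\xi D]=\kappa_TJ,\qquad\kappa_T=\frac{\mathbb E[\mathbf 1_T\xi^2]}{2\mu}=\Omega(\Pr T),\qquad\mathbb E[\mathbf 1_T|\xi|]\le\sqrt\mu\,\Pr T,\tag{11}$$
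where the implied constant does not depend on $\varepsilon$. Define
$$J_T=\frac1{M\kappa_T}\sum_{i:\,D_i\in T}\xi(D_i)D_i.$$
Each entry of $\mathbf 1_T\xi D$ is bounded in magnitude by $|\xi|$, so it is sub-Gaussian with parameter $O(k^{3/2})$. A union bound shows that w.h.p.
$$\|J_T-J\|_\infty=O\big(\kappa_T^{-1}\sqrt{k^3\log k/M}\big)\le\varepsilon,$$
provided $C$ is large in terms of $\varepsilon$.

Since $\varphi^o(J_{T_{K_o}})=0$, we obtain $\varphi^o(J)=O(\varepsilon k^3)$ for both vertical directions. By (9), (11) and Chebyshev's inequality, w.h.p.
$$|\varphi(J_{T_0})|\le\frac{\varepsilon k^{3/2}}{M\kappa_{T_0}}\sum_{i:\,D_i\in T_0}|\xi(D_i)|=O(\varepsilon k^3).$$
Hence $\varphi(J)=O(\varepsilon k^3)$ as well. These constants do not depend on $\varepsilon$, so a small enough $\varepsilon$ contradicts (10). ∎

The loss in Theorem 2 is small. By (2), for typical $D$,
$$W(D,f^0)\le w+O(k\ell^{4/3})\le\big(1+O(N^{-1}\log^4N)\big)W^*(D).$$
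The thresholds mark the end of exact optimality, while near optimality continues beyond them.

## V. Rectangular Meshes

One might suspect that about $N^2$ random matrices always suffice to cause a loss, simply because they span the space of traffic matrices. The next result shows that this depends on the shape of the network.

**Theorem 3.** *Fix $r>1$, and consider the mesh with $k$ rows and $k'=\lfloor rk\rfloor$ columns. Put $r_*=3/2$ for even $k'$ and $r_*=2$ for odd $k'$. There are constants $\varepsilon,C>0$, depending on $q$ and $r$, such that:*

*(a) If $r>r_*$, a random set of $M\le\exp(\varepsilon\sqrt N)$ matrices is lossless w.h.p., and the routing can be chosen without seeing the matrices.*

*(b) If $r<r_*$, a random set of $M\ge CN^2$ matrices is w.h.p. not lossless.*

*Proof:* Here $N=kk'$, and $K$ always denotes a cut of horizontal links. For central $K$, the mean of $X_K/k$ is $(q+o(1))Nk'/4$. Routing a flow *through row $z$* means moving vertically to that row, then horizontally, then vertically to the destination.

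(a) If $r>2$, route every flow through a uniformly random row. Every horizontal link has load exactly $X_K/k\le W^*$, where $K$ is its cut. Every vertical link has mean load at most $qNk/2$, which is smaller than $qNk'/4$ by a constant factor. By Hoeffding's inequality, the routing is optimal with probability $1-e^{-\Omega(k)}$.

Now let $k'$ be even and $r>3/2$. Partition the rows into intervals of length between $\theta k$ and $2\theta k$, for a small constant $\theta$. Route flows that cross the central line through a uniformly random row. Route each other flow through a uniformly random row of its source's interval.

Central horizontal links have load exactly $X_K/k\le W^*$. On a vertical link, the first legs of crossing flows, their last legs, and the last legs of other flows each contribute at most $qNk/8$ to the mean. The remaining legs contribute at most $q\theta Nk$. For small $\theta$, the total is again smaller than $qNk'/4$ by a constant factor.

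For a horizontal link at position $u\ne0$, the difference $\gamma(u,z)-\gamma(0,z)$ has mean $-qku^2$. It has $O(|u|k^3)$ nonzero coefficients, each $O(1/k)$. It is therefore positive with probability $e^{-\Omega(k)}$. So this routing is also optimal with probability $1-e^{-\Omega(k)}$. A union bound over the matrices proves (a).

(b) We first determine $W^*$. The statements in this paragraph hold with probability $1-k^{-\omega(1)}$. For each ordered pair of distinct columns, each source row has $qk+O(\sqrt k\log k)$ active flows. Route these through their source rows, reassigning an $O(\log k/\sqrt k)$ fraction so that all rows carry equal amounts for that pair of columns. Every horizontal link then has load $X_K/k$. Vertical loads are at most $(q+o(1))Nk/4$, so $W^*=\max_KX_K/k$ because $r>1$. The maximum is attained at a central cut. Indeed, moving from $u^*$ to a noncentral $u$ changes $X_K$ by $-\Omega(k^2u^2)+O(k^{3/2}\sqrt{|u|}\log k)$.

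By symmetry, each central $K$ has the largest central demand with probability at least $1/4$. The proofs of (7) and (8) apply to these events. So w.h.p. any common optimal routing satisfies (8) on all central cuts of horizontal links. Draw a horizontal line dividing the rows as evenly as possible.

Suppose $k'$ is even. A flow between the left and right halves is spread uniformly over the rows at the center. It must therefore send $\frac12-o(1)$ across our line within each half. A flow that stays in one half sends at least $1$ across the line if the line separates its ends. Under $D_1$, the $2k'$ links crossing the line thus carry at least $(q-o(1))(N^2/2+N^2/4)$. One of them has load at least $(q-o(1))3Nk/8$, which exceeds $W^*(D_1)$ when $r<3/2$.

Suppose $k'$ is odd. By (8), each flow with exactly one end in the middle column sends at least $\frac12-o(1)$ across our line within that column. The matrix $D_1$ has $(2q+o(1))kN$ such flows. One of the two links concerned has load at least $(q-o(1))Nk/2$, which exceeds $W^*(D_1)$ when $r<2$. ∎

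## VI. Summary and Future Work

For independent random traffic of fixed density on a large square mesh, averaged optimal routing matches every specialized optimum for up to $N^{2+o(1)}$ matrices when the side is even, and up to $N^{3/2+o(1)}$ when it is odd. Both exponents are exact. On rectangular meshes, the critical aspect ratio for superpolynomial capacity is $3/2$ or $2$, according to the parity of the long side.

The results are asymptotic, and the logarithmic factor in Theorem 1 is too large to give information about the small meshes tested in [11]. It remains open to close the logarithmic gaps, to find the exact order of the capacity for $1<r\le r_*$, and to treat densities that tend to zero.
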